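# Globally Optimal Risk-Seeking EVaR Policy Search for Concave Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

The right-tail Entropic Value at Risk (`EVaR`) is a natural objective for a risk-seeking agent, but its known policy search guarantees are asymptotic and reach only stationary points. We solve the problem globally whenever the return is jointly concave in the $p$ policy parameters and a log-concave disturbance. The learner sees only returns, which need not be bounded, smooth or integrable. For Gaussian disturbances and a fixed confidence level, a three-timescale algorithm reaches accuracy $\varepsilon$ from $\tilde O(p^3/\varepsilon^2)$ rollouts. This is the rate known for the much narrower problem of maximizing a Lipschitz concave function under additive noise. For general log-concave disturbances the same algorithm remains polynomial, and we determine the optimal exponent of $1/\varepsilon$: it is the larger of $2$ and the `EVaR` of a unit exponential variable. On the same class of problems, no finite rollout budget suffices to optimize the expected return.

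## 1 Introduction

A reinforcement learning (RL) agent is usually judged by its expected return. This is the wrong yardstick when favorable outcomes matter most. A seller who buys $\theta$ units at price $1$ and sells at price $2$ against a random demand $\xi$ earns $2\min(\theta,\xi)-\theta$. The expected return tells her to stock the median demand. A risk-seeking seller stocks more, to profit from the good days.

Ganguly et al. (2025) proposed the right-tail `EVaR` for such agents, together with a multi-timescale policy search algorithm. They prove convergence to stationary points when returns are bounded, the temperature stays in a compact interval, and a tilted variance is bounded below. This leaves open whether the best policy can be found, how many trajectories that takes, and how the confidence level and the tails of the return affect the cost. We answer these questions for concave returns.

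**Risk Measures:** Fix $\alpha\in(0,1)$ and put $\rho=\log(1/\alpha)$. The right-tail `EVaR` (Ahmadi-Javid, 2012) is

$$\mathrm{EVaR}_\alpha[X]=\inf_{\beta>0}\frac{\log\mathbb E e^{\beta X}+\rho}{\beta}.$$

We will use the Gibbs inequality

$$\mathbb E_QY\le\log\mathbb E_Pe^{Y}+\mathrm{KL}(Q\|P).\tag{1}$$

It shows that $\mathbb E_QX\le\mathrm{EVaR}_\alpha[X]$ whenever $\mathrm{KL}(Q\|P)\le\rho$. For a unit exponential variable $\mathcal E$, let

$$\kappa=\mathrm{EVaR}_\alpha[\mathcal E],\qquad\text{that is,}\qquad \kappa>1,\quad\kappa-1-\log\kappa=\rho.$$

**Problem Statement:** A rollout of the policy with parameter $\theta\in\mathbb R^p$ yields a return $R(\theta,\xi)$. The vector $\xi$ collects all the randomness of the episode and is drawn afresh each time. The learner may try any $\theta$ and observes only the return. It knows neither $R$ nor the law of $\xi$.

We study problems in which $R$ is jointly concave and $\xi$ is log-concave. The seller's return is jointly concave, and so are the following two.

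- *Control.* Dynamics are linear, rewards are concave, and the policy adds a feedforward term $\Phi_t\theta$ and Gaussian action noise to a fixed linear feedback. Penalties may be arbitrarily steep.
- *Scheduling.* Waiting times obey $W_{i+1}=(W_i+e^{\xi_i}-\theta_i)_+$, with Gaussian $\xi$, and the return is $-\sum_i(W_i+|\theta_i|)$. Here losses are heavy-tailed.

Write $J_r(\theta)=\mathrm{EVaR}_{e^{-r}}[R(\theta,\xi)]$, so that the objective is $J_\rho$. Let $|\cdot|$ be the Euclidean norm, and scale $\theta$ so that the policies we compete with lie in the unit ball. We call $\hat\theta\in\mathbb R^p$ **$(\varepsilon,\zeta)$-optimal** if

$$J_\rho(\hat\theta)\ \ge\ y^*:=\max_{|\theta^\circ|\le1}\ \min_{|\theta-\theta^\circ|\le\zeta}J_{\rho-\varepsilon}(\theta).\tag{2}$$

Thus $\varepsilon$ is a slack in the confidence level and $\zeta$ is a resolution in the parameter, which will cost only logarithms. This definition needs no scale for the returns. Corollary 1 converts it to additive error.

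**Related Literature:** `EVaR` has been optimized by policy gradients (Ni & Lai, 2022) and dynamic programming (Hau et al., 2023), and studied in finite-armed bandits (Ahmadipour & Garivier, 2025). Recent work on the related exponential utility includes Essakine & Vernade (2026) and Jonnalagadda et al. (2026). A KL ball can lift an event of probability $x$ to about $\rho/\log(1/x)$ (Aigner-Horev et al., 2026). Without structure, `EVaR` therefore depends on events too rare to observe. We know of no earlier finite-sample global guarantee for risk-seeking `EVaR` with continuous states and actions.

Exponential reweighting with a KL-calibrated temperature comes from relative entropy policy search (Peters et al., 2010). Andrieu et al. (2024) analyze an idealized reweighting scheme with isotropic Gaussians. The closest quantitative work is on convex bandits. Lattimore & György (2023) obtain $\tilde O(p^3/\varepsilon^2)$ samples for Lipschitz functions with additive sub-Gaussian noise, with polynomial dependence on the search radius. Fokkema et al. (2024) treat constraints.

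We borrow the slow covariance update and the quadratic potential from Lattimore & György, and a rank-one correction from the online Newton step (Hazan et al., 2007). Cuts built from Gaussian location and width derivatives appear in Lee & Valiant (2016). Our moment bounds rest on Prékopa (1973) and Chen (2023).

**Our Contribution:** Theorem 2 gives a globally convergent algorithm whose cost does not depend on the horizon, the state dimension or the size of losses. It needs $\tilde O(p^3/\varepsilon^2)$ rollouts for Gaussian disturbances, against a lower bound of order $p^2/\varepsilon^2$. For log-concave disturbances, Theorems 2 and 3 identify the optimal exponent of $1/\varepsilon$ as $\max(2,\kappa)$. Propositions 1 and 2 show that neither the risk-seeking objective nor joint concavity can simply be dropped. The main tool is a dimension-free inequality for log-concave reweightings of a Gaussian (Theorem 1).

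## 2 Proposed Method

The algorithm maintains a Gaussian distribution over parameters. *Estimation* computes the empirical `EVaR` of the pooled returns, treating exploration noise and environment noise alike. *Optimization* uses the resulting weights to move and shrink the Gaussian. Because `EVaR` is an infimum over $\beta$, a better policy has a large exponential moment at every $\beta$. It therefore receives above-average weight at the pooled temperature, and no inner loop per policy is needed.

### 2.1 `EVaR` Estimation

**Assumption 1.** *The function $R$ is real-valued and jointly concave, and $\xi$ has a log-concave law.*

**Assumption 2.** *The function $R$ is unbounded above.*

Assumption 2 only removes ties, and it is without loss of generality. The learner can add independent $\mathcal N(0,\sigma_0^2)$ noise to each return. By subadditivity of `EVaR`, this changes $J_r$ by at most $\sigma_0\sqrt{2r}$, and none of our bounds depends on $\sigma_0>0$.

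Let $\gamma=\mathcal N(0,I_p)$. Fix $m\in\mathbb R^p$ and an invertible matrix $S$. Draw $Z\sim\gamma$, let $P$ be the law of $(Z,\xi)$, and put

$$X=R(m+SZ,\xi),\qquad\psi(\beta)=\log\mathbb Ee^{\beta X},\qquad w_\beta=e^{\beta X-\psi(\beta)},$$

$$k(\beta)=\mathbb E[w_\beta\log w_\beta]=\beta\psi'(\beta)-\psi(\beta).$$

Prékopa's theorem says that integrating out variables preserves log-concavity. It has two consequences here.

- The function $\psi_\theta(\beta)=\log\mathbb Ee^{\beta R(\theta,\xi)}$ is concave in $\theta$, and is finite for all $\theta$ or for none. Hence $J_r$ is concave.
- The function $x\mapsto\mathbb P(X\ge x)$ is log-concave. Hence $X$ has the law of $G(\mathcal E)$, where $G(t)=\sup\{x:\mathbb P(X\ge x)\ge e^{-t}\}$ is concave and nondecreasing.

**Lemma 1.** *Under Assumptions 1 and 2, $X$ has no atoms, and $k$ increases continuously from $0$ to $\infty$ on $\{\beta>0:\psi(\beta)<\infty\}$. If $k(\beta)\le\rho$, then:*

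1. *For Gaussian $\xi$ and every $q\ge1$, we have $\mathbb Ew_\beta^q\le\alpha^{-q(q-1)}$.*
2. *In general, for $1<q<\kappa/(\kappa-1)$, the moment $\mathbb Ew_\beta^q$ is bounded by a constant depending only on $\alpha$ and $q$.*

*Proof.* The function $G$ is concave and unbounded above, so it is strictly increasing and $X$ has no atoms. The integral $e^{\psi(\beta)}=\int_0^\infty e^{\beta G(t)-t}dt$ is finite exactly for $\beta<1/G'(\infty)$. At this endpoint $\psi'\to\infty$: if the endpoint is finite then $\psi$ diverges, and otherwise we use that $X$ is unbounded. For a fixed small $\beta_0>0$, convexity gives $k(\beta)\ge\beta_0\psi'(\beta)-\psi(\beta_0)\to\infty$. Also $k'=\beta\psi''>0$, and $k(0+)=0$ by dominated convergence.

(1) Chen (2023, Theorem 1) proves that $\lambda\mapsto\lambda^{-1}\log\mathbb Ee^{\lambda F}$ is convex on $\mathbb R$ when $F$ is a convex function of a standard Gaussian vector with all exponential moments finite. Apply this to Lipschitz convex functions increasing to $-X$ and pass to the limit. Then $\phi(\beta)=\psi(\beta)/\beta$ is concave for $\beta>0$, so

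$$\log\mathbb Ew_\beta^q=q\beta\big(\phi(q\beta)-\phi(\beta)\big)\le q(q-1)\beta^2\phi'(\beta)=q(q-1)k(\beta).$$

(2) Write $\log w_\beta=\ell(\mathcal E)$, with $\ell$ concave and increasing. By (1), the density $e^{\ell(t)-t}$ has mean at most $\kappa$. Fix $b$ with $1-1/\kappa<b<1/q$. Choose $t_0$ so that the density proportional to $e^{-(1-b)t}$ on $[0,t_0]$ has mean above $\kappa$.

If the right derivative of $\ell$ at $t_0$ were at least $b$, then $e^{\ell(t)-t}$ would stochastically dominate that density, a contradiction. Markov's inequality gives $\ell(t_0)\le t_0$. Therefore $\ell(t)\le t_0+bt$ for all $t$, and $\mathbb Ew_\beta^q\le e^{qt_0}/(1-qb)$. $\square$

From now on $0<\varepsilon<\min(1,\rho)$ and $g=\varepsilon/11$. From $N>1/\alpha$ independent returns, compute

$$\hat\psi(\beta)=\log\frac1N\sum_ie^{\beta X_i},\qquad\hat\beta=\arg\min_{\beta>0}\frac{\hat\psi(\beta)+\rho-2g}{\beta},\qquad y=\frac{\hat\psi(\hat\beta)+\rho-7g}{\hat\beta}.\tag{3}$$

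The function $\hat k=\beta\hat\psi'-\hat\psi$ increases from $0$ to $\log N$, and $\hat\beta$ is the root of $\hat k=\rho-2g$.

Define $\beta_\pm$ by $k(\beta_\pm)=\rho-2g\pm g$. Call the batch **accurate** if, at both $\beta_\pm$, the sample means of $w_\beta$ and $w_\beta\log w_\beta$ are within $g/(4\rho+8)$ of their expectations.

**Lemma 2.** *For an accurate batch, $\rho-3g\le k(\hat\beta)\le\rho-g$ and $|\hat\psi(\hat\beta)-\psi(\hat\beta)|\le3g$.*

*Proof.* With bars denoting sample means, $\hat\psi-\psi=\log\bar w$ and $\hat k=\overline{w\log w}/\bar w-\log\bar w$. So $|\hat\psi-\psi|$ and $|\hat k-k|$ are at most $g/2$ at $\beta_\pm$. By monotonicity, $\hat\beta\in[\beta_-,\beta_+]$, and $|\hat k-k|\le3g$ on this interval.

The function $x\mapsto x\,(\hat\psi-\psi)(1/x)$ has derivative $-(\hat k-k)(1/x)$. Integrating from $1/\beta_+$ to $1/\hat\beta$ bounds its absolute value at $1/\hat\beta$ by $3g/\hat\beta$. $\square$

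Let $Q=w_{\hat\beta}P$, $h(z)=\mathbb E[w_{\hat\beta}\mid Z=z]$ and $\mu=\mathbb E_QZ$. The next lemma says that policies better than $y$ receive extra weight, and that parameters near the weighted mean attain $y$.

**Lemma 3.** *For an accurate batch:*

1. *The function $h$ is a positive log-concave density with respect to $\gamma$, and $\mathrm{KL}(h\gamma\|\gamma)\le\rho$. If $J_{\rho-\varepsilon}(m+Su)\ge y$, then $\log h(u)\ge g$.*
2. *If $|z-\mu|<g\,l_\alpha/(2\rho+4)$, then $J_\rho(m+Sz)\ge y$. Here $l_\alpha>0$ depends only on $\alpha$, and one can take $l_\alpha=\alpha^2/4$ for Gaussian $\xi$.*

*Proof.* Write $\beta=\hat\beta$, $w=w_\beta$ and $k=k(\beta)$.

(1) We have $\log h(u)=\psi_{m+Su}(\beta)-\psi(\beta)$, which is concave. Passing to a marginal does not increase KL. The hypothesis gives

$$\psi_{m+Su}(\beta)\ge\beta y-\rho+11g=\hat\psi(\beta)+4g\ge\psi(\beta)+g.$$

(2) Let $\sigma=g/(\rho+2)$, and consider the probability measures $Q'$ with $|dQ'/dQ-1|\le\sigma$. Since $\mathbb E_Q|\log w|\le k+1$, each satisfies

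$$\mathrm{KL}(Q'\|P)\le k+g\le\rho,\qquad\beta\,\mathbb E_{Q'}X\ge\psi(\beta)+k-g\ge\beta y.$$

Take a unit vector $d$, and let $z_d$ be the $Q$-median of $Z_d=\langle Z,d\rangle$. Hölder's inequality gives $Q(|Z_d-z_d|\le l)\le\|w\|_{L^q}\,l^{1-1/q}$. By Lemma 1 this is at most $1/2$ for a suitable $l=l_\alpha$.

The choice $dQ'/dQ=1+\sigma\,\mathrm{sign}(Z_d-z_d)$ therefore raises the mean of $Z_d$ by at least $\sigma l_\alpha/2$. The attainable means form a convex set, so by separation some $Q'$ has $\mathbb E_{Q'}Z=z$.

Fix $\beta'>0$ with $\psi_{m+Sz}(\beta')<\infty$, and let $v$ be a supergradient of this function of $z$. Then

$$\log\mathbb E_Pe^{\beta'X-\langle v,Z-z\rangle}\le\psi_{m+Sz}(\beta').$$

By (1), $\beta'y\le\beta'\mathbb E_{Q'}X\le\psi_{m+Sz}(\beta')+\rho$. Divide by $\beta'$ and take the infimum. $\square$

### 2.2 `EVaR` Optimization

The learner cannot see $h$, but it can estimate the first two moments of $h\gamma$. These suffice to locate every point where $h$ is large. Put $K=37(1+\rho)$.

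**Theorem 1.** *Let $h$ be a positive log-concave density with respect to $\gamma$, with $\mathrm{KL}(h\gamma\|\gamma)\le\rho$. Let $h\gamma$ have mean $\mu$ and covariance $I-D$. Then $D\succeq0$, and for all $L\ge2$, $U\ge\max(1,\sqrt{2\rho})$ and $|u|\le U$,*

$$\langle\mu,u\rangle+K\operatorname{tr}D\ \ge\ \log h(u)+\frac{u^\top Du}{8LU}-4Ue^{-L^2/2}.\tag{4}$$

The proof is in Appendix A.1. Up to an error proportional to $\operatorname{tr}D$, a step along $\mu$ approaches every good parameter. It does so fast enough to pay for shrinking the covariance along $D$ at a rate of about $1/(LU)$.

To estimate $\mu$ and $D$, draw $N$ independent pairs of rollouts $(Z_i,X_i),(Z_i',X_i')$. Put $W_i=e^{\hat\beta(X_i+X_i')-2\hat\psi(\hat\beta)}$ and $V_i=(Z_i-Z_i')/\sqrt2$, and form

$$\hat\mu=\frac1N\sum_iW_iZ_i,\qquad\hat D=\frac1N\sum_iW_i(I-V_iV_i^\top).\tag{5}$$

Their expectations are $c\mu$ and $cD$, where $c=e^{2\psi(\hat\beta)-2\hat\psi(\hat\beta)}$. After an accurate batch, $c\in[1/2,2]$.

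---

**Algorithm 1** Three-timescale `EVaR` search

**Require:** $\alpha$, $\varepsilon$, batch size $N$, iteration count $T$, covariance step $\eta$

1. Set $m_0=0$ and $S_0=I$.
2. **For** $t=0,\dots,T-1$, drawing parameters as $m_t+S_tZ$:
   - From $N$ rollouts, compute $\beta_t=\hat\beta$ and $y_t=y$ by (3).
   - Apply (5) to three fresh batches. Keep both estimates $(\tilde\mu,\tilde D)$ from the first, $\hat\mu$ from the second, and $\hat D$ from the third.
   - Set $s=g+|\tilde\mu|+|\operatorname{tr}\tilde D|$, $\;a=\hat\mu/s$ and $A=\hat D/s+\tilde\mu\tilde\mu^\top/s^2$.
   - *Safeguard:* if $\eta\|A\|_F>1/2$, replace $A$ by $0$.
   - Set $m_{t+1}=m_t+S_ta$ and $S_{t+1}=S_t(I+\eta A)^{-1/2}$.
3. Choose $t$ maximizing $y_t$, and draw $N$ fresh rollouts $(\theta_i,X_i)$ from its Gaussian.
4. **Return** $\hat\theta=\sum_ie^{\beta_tX_i}\theta_i\big/\sum_ie^{\beta_tX_i}$.

---

The temperature is re-solved in every iteration, the mean takes normalized steps, and the covariance moves on the slow scale $\eta$. With a sufficiently large absolute constant $C_0$, set

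$$\Lambda=\log\frac{e\,p(1+\rho)}{\varepsilon\zeta},\quad U=\lceil C_0(1+\rho)p\Lambda^{3/2}\rceil,\quad L=\sqrt{2\log\frac{8U}g},\quad\eta=\frac1{20LU},\quad T=U^2.$$

Since $L^2$ and $\log(U/\zeta)$ are $O(\Lambda+\log C_0)$, this choice ensures

$$320\,KLp\log(U/\zeta)\le U/16.\tag{6}$$

**Theorem 2** (Global optimality). *Under Assumptions 1 and 2, let $\zeta,\delta\in(0,1)$. Algorithm 1 uses at most $8NT$ rollouts. It returns an $(\varepsilon,\zeta)$-optimal parameter with probability at least $1-\delta$ in each of the following cases.*

1. ***Gaussian disturbances.*** *Take $N=\lceil(2/\alpha)^{C_1}U/(\delta\varepsilon^2)\rceil$, where $C_1$ is an absolute constant. The number of rollouts is at most*
$$(2/\alpha)^{O(1)}\,\frac{p^3\Lambda^{9/2}}{\delta\,\varepsilon^2}.$$
2. ***Log-concave disturbances.*** *Fix $\lambda>\max(2,\kappa)$ and take $N=\lceil C_{\alpha,\lambda}(U^8/\delta)^{\lambda-1}\varepsilon^{-\lambda}\rceil$, where $C_{\alpha,\lambda}$ depends only on $\alpha$ and $\lambda$.*

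*Proof.* (Sketch) Follow $2p$ good parameters in the coordinates of the current Gaussian. While $y_t\le y^*$, Lemma 3 and Theorem 1 force a potential to fall by a constant per iteration. This potential combines their squared distance with the log-volume of the Gaussian. It cannot fall for $T$ iterations, because the $2p$ points span a fixed volume. Hence some $y_t$ exceeds $y^*$, and Lemma 3 turns that iteration into a policy. The full proof is in Appendix A.2. $\square$

**Corollary 1.** *Let $R$ be $L_0$-Lipschitz in $\theta$, and let $\theta^*$ maximize $J_\rho$ over the unit ball. Every $(\varepsilon,\zeta)$-optimal $\hat\theta$ satisfies*

$$J_\rho(\theta^*)-J_\rho(\hat\theta)\le\frac\varepsilon\rho\Big(J_\rho(\theta^*)-\mathbb ER(\theta^*,\xi)\Big)+L_0\zeta.$$

*If also $\xi$ is standard Gaussian and $R$ is $\sigma$-Lipschitz in $\xi$, then additive error $\Delta$ costs $\tilde O\big(p^3(1+\sigma^2/\Delta^2)\big)$ rollouts for fixed $\alpha$ and $\delta$. The constant $L_0$ enters only through logarithms.*

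*Proof.* We have $y^*\ge J_{\rho-\varepsilon}(\theta^*)-L_0\zeta$. The map $r\mapsto J_r(\theta^*)$ is an infimum of affine functions, hence concave, and $J_0\ge\mathbb ER$. This gives the inequality. Gaussian concentration bounds the bracket by $\sigma\sqrt{2\rho}$. $\square$

## 3 Lower Bounds

In this section $\zeta=1/200$, and an algorithm *succeeds* on an instance if its output is $(\varepsilon,\zeta)$-optimal with probability at least $3/4$. We use the concave, $20$-Lipschitz functions

$$\varphi_\pm(x)=\min(3\pm2x,\ 25-20|x|).$$

They agree for $|x|\ge11/9$, and both lie in $[5/9,5]$ elsewhere. Moreover $\varphi_\pm(\pm1)=5$, while $\varphi_\pm(x)\le3$ when $\pm x\le0$. In the latter case we say that $x$ has the *wrong sign*.

### 3.1 Sensitivity to $\varepsilon$ and $\alpha$

**Theorem 3.**

1. *An algorithm that succeeds on all instances with Gaussian disturbances needs $\Omega(\rho p^2/\varepsilon^2)$ rollouts.*
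2. *Let $p=1$ and $0<\lambda<\kappa$. For all small $\varepsilon$, an algorithm that succeeds on all instances with log-concave disturbances needs at least $\varepsilon^{-\lambda}/2$ rollouts.*

*Proof.* (1) We follow the hypercube argument of Shamir (2013). For uniformly random $b\in\{\pm\}^p$, let

$$R=\xi+\Delta\sum_j\varphi_{b_j}(\sqrt p\,\theta_j),\qquad\xi\sim\mathcal N(0,1),\qquad\Delta=\frac{10\varepsilon}p\sqrt{2/\rho}.$$

The slacks $\varepsilon$ and $\zeta$ in (2) are each worth at most $\Delta p/10$, and each wrong sign costs at least $2\Delta$. So success forces the expected fraction of wrong signs to be at most $1/10+1/4$.

Flipping $b_j$ changes every mean by at most $5\Delta$. With $n\le1/(400\Delta^2)$ rollouts, Pinsker's inequality bounds the total variation between the two transcripts by $1/8$. Each sign is then wrong with probability at least $7/16$, a contradiction.

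(2) Let $a=\lambda\log(1/\varepsilon)$ and $R_\pm=\min(\mathcal E,\,a+\varphi_\pm(\theta))$. For $\beta<1$,

$$M_x(\beta):=\mathbb Ee^{\beta\min(\mathcal E,x)}=\frac{1-\beta e^{-(1-\beta)x}}{1-\beta}.$$

As $x\to\infty$, the function $k$ of $\min(\mathcal E,x)$ converges on $(0,1)$ to $\beta/(1-\beta)+\log(1-\beta)$. This limit crosses $\rho$ at $1-1/\kappa$. Hence the minimizer $\beta$ of $(\log M_{a+4}(\beta)+\rho-\varepsilon)/\beta$ tends to $1-1/\kappa$ as $\varepsilon\to0$. At this minimizer,

$$\log M_{a+4}(\beta)-\log M_{a+3}(\beta)=\varepsilon^{\lambda/\kappa+o(1)}>\varepsilon.$$

Every $\theta$ with the wrong sign therefore satisfies

$$J_\rho(\theta)\le\frac{\log M_{a+3}(\beta)+\rho}\beta<\frac{\log M_{a+4}(\beta)+\rho-\varepsilon}\beta\le y^*.$$

The strict inequality survives the small added noise of Assumption 2.

Run the algorithm on both instances with the same randomness. Success requires the outputs to differ with probability at least $1/2$. They agree unless some $\mathcal E_i$ exceeds $a$, so $ne^{-a}\ge1/2$. $\square$

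The optimal exponent is thus $2$ for $\alpha\ge2/e$, and it grows without bound as $\alpha\to0$. At the levels $\alpha=0.1,\ 0.05,\ 0.01$ used by Ganguly et al., it is about $4.9,\ 5.7,\ 7.6$.

### 3.2 Comparison with the Expected Return

**Proposition 1.** *Fix any algorithm using $n$ rollouts and any $\Delta>0$. There is an instance with $p=1$ and Gaussian $\xi$, satisfying Assumptions 1 and 2, with the following two properties. All policies within $\zeta$ of some $\theta^\circ\in\{\pm1\}$ have $\mathbb ER^2\le2$. With probability at least $1/3$, the algorithm's output has expected return below $-\Delta$.*

*Proof.* Let $R_\pm=\xi_1-e^{5a^2}(\xi_2-a\varphi_\pm(\theta))_+$, with $\xi$ standard Gaussian, and let $a\to\infty$. Within $\zeta$ of $\pm1$ we have $\varphi_\pm\ge4.9$, so the penalty has second moment at most $2e^{10a^2-12a^2}\to0$. A wrong sign gives expected return at most $-e^{5a^2}\mathbb P(\xi_2\ge3a+1)\to-\infty$. Coupled runs on the two instances differ with probability at most $n\,\mathbb P(\xi_2>5a/9)\to0$. So on one instance the sign is wrong with probability at least $1/3$. $\square$

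Unseen catastrophes can dominate the mean, whereas the weights $e^{\beta R}$ suppress them.

### 3.3 Joint Concavity

**Proposition 2.** *Let $\varepsilon\le\rho/2$. Suppose $R$ is only required to be concave in $\theta$ and linear in a Gaussian $\xi$. Then succeeding on all instances takes $\Omega(e^{p/8})$ rollouts.*

*Proof.* We hide a spike, as in oracle lower bounds for the radius of a convex body (Brieden et al., 2001). Let $v$ be a uniform unit vector, and let $\mathcal K_v$ be the convex hull of $v$ and the ball $\{|\theta|\le1/2\}$. With $\xi\sim\gamma$, put

$$R=\frac{\langle\theta,\xi\rangle}{\sqrt{2\rho}}-2\operatorname{dist}(\theta,\mathcal K_v),\qquad\text{so that}\qquad J_r(\theta)=\sqrt{r/\rho}\,|\theta|-2\operatorname{dist}(\theta,\mathcal K_v).$$

Taking $\theta^\circ=v$ shows $y^*>0.6$. Outside the cone $\langle\theta,v\rangle>|\theta|/2$, the distance equals $(|\theta|-1/2)_+$. There $R$ does not depend on $v$, and $J_\rho\le1/2$. A fixed point lies in the cone with probability at most $e^{-p/8}$. So $n$ rollouts give success probability at most $(n+1)e^{-p/8}$. $\square$

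## 4 Conclusion

For concave returns, risk-seeking `EVaR` can be maximized globally from polynomially many rollouts. No bound on the returns, the temperature or the tilted variance is needed, and the exponent of the accuracy is determined for both Gaussian and log-concave disturbances. Three limitations remain: (1) a factor $p$ separates the Gaussian upper and lower bounds; (2) we have not optimized the constants or the dependence on $\alpha$ and $\delta$, nor tested the algorithm empirically; and (3) learned feedback gains multiply the noise and fall outside Assumption 1. Proposition 2 shows that covering such products will require further structure.

## A Proofs

### A.1 Proof of Theorem 1

We use three known facts.

- **(F1)** A law with a log-concave density with respect to $\gamma$ has covariance at most $I$ (Brascamp & Lieb, 1976). Applying this to its linear tilts shows that each centered marginal $Y_d$, $|d|=1$, satisfies $\mathbb P(|Y_d|\ge L)\le2e^{-L^2/2}$.
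- **(F2)** A real log-concave variable with variance $\sigma^2>0$ has density at most $1/\sigma$, and exceeds its mean with probability at least $1/e$ (Lovász & Vempala, 2007, Lemmas 5.4 and 5.5).
- **(F3)** For integrable, locally Lipschitz $f$, we have $\mathbb E_\gamma|f-\mathbb E_\gamma f|\le\sqrt{\pi/2}\,\mathbb E_\gamma|\nabla f|$ (Pisier, 1986).

By (F1), $D\succeq0$. Put $\tau=\operatorname{tr}D$.

**Step 1: Centering.** Let $Y=Z-\mu$ with $Z\sim h\gamma$. Its log-density with respect to $\gamma$ is the concave function

$$\ell(x)=\log h(x+\mu)-\langle\mu,x\rangle-|\mu|^2/2.$$

Put $k_0=\mathbb E\ell(Y)=\mathrm{KL}(h\gamma\|\gamma)-|\mu|^2/2$. This is itself a KL divergence, so $0\le k_0\le\rho$ and $|\mu|\le\sqrt{2\rho}$.

The Lebesgue density of $Y$ is locally Lipschitz, is unimodal on lines, and has Gaussian decay. We may therefore integrate by parts: for Lipschitz vector fields $F$,

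$$\mathbb E\langle\nabla\ell(Y),F(Y)\rangle=\mathbb E[\langle Y,F(Y)\rangle-\operatorname{div}F(Y)].\tag{7}$$

In particular $\mathbb E\nabla\ell(Y)=0$ and $\mathbb E\langle\nabla\ell(Y),Y\rangle=-\tau$.

Put $M=k_0+\tau$. A concave function lies below its tangent at $Y$, so every bounded measurable $F$ satisfies

$$\mathbb E\,\ell(F(Y))\le M+\mathbb E\langle\nabla\ell(Y),F(Y)\rangle.\tag{8}$$

Constant $F$ gives $\ell\le M$ everywhere. Note also that $\mathbb E[M-\ell(Y)]=\tau$.

**Step 2: The covariance deficit controls the entropy.** We claim that $1-e^{-k_0}\le33\tau$. We may assume $\tau\le1/2$. Every marginal $Y_d$ then has variance at least $1/2$, and (F2) gives

$$\mathbb P(Y_d\ge1/10)\ge1/e-\sqrt2/10\ge1/5.$$

Let $|x|\le1/10$. By concavity, $\ell\le\ell(x)$ on some half-space $\{\langle\cdot,d\rangle\ge1/10\}$. Markov's inequality then gives $\ell(x)\ge M-5\tau$.

Use (8) with $F=-\nabla\ell/(10|\nabla\ell|)$, taken to be $0$ where the gradient vanishes. This yields $\mathbb E|\nabla\ell(Y)|\le50\tau$. By (F3), $\mathbb E_\gamma|e^\ell-1|\le63\tau$. On the other hand, $x\mapsto(1-e^{-x})_+$ is $1$-Lipschitz, so

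$$\mathbb E_\gamma|e^\ell-1|=2\,\mathbb E(1-e^{-\ell(Y)})_+\ge2(1-e^{-M})-2\tau.$$

The claim follows. Since $1-e^{-k_0}\ge k_0/(1+k_0)$, we obtain

$$k_0\le33(1+\rho)\tau.\tag{9}$$

**Step 3: The quadratic term.** Let $v=u-\mu$, so that $|v|\le2U$, and write $v=|v|d$ with $|d|=1$. Define

$$\chi(x)=\frac12+\frac{\max(-L,\min(x,L))}{2L}\in[0,1].$$

Since $\mathbb E|Y_d|\le1$ and $L\ge2$, we have $\bar\chi:=\mathbb E\chi(Y_d)\in[1/4,1]$.

Apply (8) with $F(Y)=\chi(Y_d)v$. Jensen's inequality gives $\ell(0)\ge k_0$, so by concavity the left side is at least $k_0+\bar\chi(\ell(v)-k_0)$. By (7) and (F1), the last term of (8) equals

$$|v|\,\mathbb E[Y_d\chi(Y_d)-\chi'(Y_d)]\le\frac{|v|}{2L}\Big(-d^\top Dd+2e^{-L^2/2}\Big).$$

Dividing by $\bar\chi$ and using $|v|\le2U$ gives

$$\ell(v)\le k_0+4\tau-\frac{v^\top Dv}{4LU}+4Ue^{-L^2/2}.$$

Finally, $\ell(v)=\log h(u)-\langle\mu,u\rangle+|\mu|^2/2$ and $v^\top Dv\ge\frac12u^\top Du-|\mu|^2$. Substituting these two relations and (9) proves (4). $\square$

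### A.2 Proof of Theorem 2

Below, $C$ denotes absolute constants. Let $\theta^\circ$ attain the maximum in (2). Consider the $2p$ points $\theta$ obtained by moving $\theta^\circ$ by $\pm\zeta$ along a coordinate axis. Each satisfies $J_{\rho-\varepsilon}(\theta)\ge y^*$. For each of them, put

$$u_t=S_t^{-1}(\theta-m_t),\qquad\Phi_t=|u_t|^2+\frac{8K}\eta\log\det(S_tS_t^\top).$$

Let $U_t$ be the largest $|u_t|$ over the $2p$ points. Every column of $S_t^{-1}$ has norm at most $U_t/\zeta$, so Hadamard's inequality gives

$$-\log\det(S_tS_t^\top)\le2p\log(U_t/\zeta).\tag{10}$$

Call iteration $t$ **active** if, for every $t'\le t$, the temperature batch is accurate, $y_{t'}\le y^*$, and $U_{t'}\le U$. This is determined by the history $\mathcal F_t$ up to and including the temperature batch of iteration $t$.

**Step 1: One iteration.** Fix an active iteration and write $u=u_t$. Define

$$x=\frac{c\mu}s,\quad\tilde x=\frac{\tilde\mu}s,\quad B=\frac{cD}s,\quad\Omega=\operatorname{tr}B+|x|^2,$$

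and the sampling errors

$$\mathsf e=a-x,\quad\Xi=\frac{\hat D}s-B,\quad f=\langle\tilde x-x,u\rangle,\quad\omega=\frac{|\tilde\mu-c\mu|+|\operatorname{tr}(\tilde D-cD)|}g.$$

The definition of $s$ gives

$$|\tilde x|\le1,\qquad|\tilde x-x|\le\omega,\qquad\Big|\frac gs+|x|+\operatorname{tr}B-1\Big|\le\omega.\tag{11}$$

We have $4Ue^{-L^2/2}=g/2$ and $c\ge1/2$. So Lemma 3(1) and Theorem 1 yield

$$\Gamma:=\langle x,u\rangle+K\operatorname{tr}B\ \ge\ \frac g{4s}+\frac{u^\top Bu}{8LU}.\tag{12}$$

Suppose the safeguard is idle. Then $A=\bar A+\Xi$, where $\bar A=B+\tilde x\tilde x^\top\succeq0$ and $\|\bar A\|_F\le2+\omega$. Since $|u_{t+1}|^2=(u-a)^\top(I+\eta A)(u-a)$,

$$|u_{t+1}|^2-|u|^2\le\big[-2\langle x,u\rangle+2\eta\,u^\top\bar Au\big]+(2+\omega)|a|^2+\mathsf m_0,\tag{13}$$

where $\mathsf m_0=-2\langle\mathsf e,u\rangle+\eta(u-a)^\top\Xi(u-a)$.

Treating the cases $|\langle x,u\rangle|\le U$ and $|\langle x,u\rangle|>U$ separately gives

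$$\langle\tilde x,u\rangle^2\le2U|\langle x,u\rangle|+2f^2\le2U(\Gamma+K\operatorname{tr}B)+2f^2.$$

By (12), $2\eta\,u^\top Bu\le\frac45\Gamma$. The bracket in (13) is therefore at most $-\Gamma+3K\operatorname{tr}B+4\eta f^2$.

By (11), (12) and $|x|\le\frac14+|x|^2$, we have $\Gamma\ge\frac14(\frac34-\omega-\Omega)$. Also $|a|^2\le2|x|^2+2|\mathsf e|^2$ and $|x|\le1+\omega$. Hence

$$|u_{t+1}|^2-|u|^2\le-\tfrac3{16}+4K\Omega+\mathsf m_0+C\big(\omega+\omega^3+(1+\omega)|\mathsf e|^2+\eta f^2\big).\tag{14}$$

For the volume, use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, together with $|\tilde x|^2\ge|x|^2/2-\omega^2$:

$$\frac1\eta\log\det(I+\eta A)\ge\frac\Omega2-\omega^2+\operatorname{tr}\Xi-3\eta\big(4+\omega^2+\|\Xi\|_F^2\big).\tag{15}$$

Subtract $8K$ times (15) from (14). The terms in $\Omega$ cancel, and $96K\eta\le1/48$ by (6). Thus

$$\Phi_{t+1}-\Phi_t\le-\tfrac16+\mathsf m_t+\mathsf r_t,\tag{16}$$

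where

$$\mathsf m_t=\mathsf m_0-8K\operatorname{tr}\Xi,\qquad\mathsf r_t=CK\big(\omega+\omega^3+(1+\omega)|\mathsf e|^2+\eta f^2+\eta\|\Xi\|_F^2\big).$$

We define $\mathsf m_t$ and $\mathsf r_t$ by these formulas in every active iteration, whether or not the safeguard acts. In other iterations we set them to zero.

**Step 2: Four events imply success.** Consider the following events.

- **(E1)** All $T$ temperature batches are accurate.
- **(E2)** The safeguard is idle in every active iteration.
- **(E3)** For each of the $2p$ points and each $n\le T$, we have $\sum_{t<n}(\mathsf m_t+\mathsf r_t)\le T/16$.
- **(E4)** The final weighted mean, in the coordinates of the chosen iteration, lies within the radius of Lemma 3(2).

Assume these hold, and suppose that $y_t\le y^*$ for every $t<T$. If iterations $0,\dots,n-1$ are active, then $\Phi_0\le4$, (10) and (16) give

$$U_n^2+\frac n6\le4+\frac{U^2}{16}+320\,KLUp\log(U_n/\zeta).\tag{17}$$

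If $U_n>U$, then $\log(U_n/\zeta)\le(U_n/U)\log(U/\zeta)$. By (6) and $4\le U^2/32$, the right side of (17) would be smaller than $U_n^2$. So $U_n\le U$, and by induction every iteration is active. At $n=T$, (17) now gives $U^2/6\le5U^2/32$, which is false.

Hence $\max_ty_t>y^*$. By (E4) and Lemma 3(2), $J_\rho(\hat\theta)\ge y^*$.

**Step 3: Gaussian disturbances.** We use the Marcinkiewicz–Zygmund inequality. The mean of $N$ independent copies of a Hilbert-space-valued variable $Y$ deviates from $\mathbb EY$ by at most $C\|Y\|_{L^8}/\sqrt N$ in $L^8$.

By Lemma 1(1), $\|W_i\|_{L^{16}}\le(2/\alpha)^C$ after an accurate batch. Under the sampling law, $Z_i$ and $V_i$ are standard Gaussian. So the variables

$$|Z_i|,\qquad p-|V_i|^2,\qquad\|I-V_iV_i^\top\|_F,\qquad\langle Z_i,v\rangle,\qquad|v|^2-\langle V_i,v\rangle^2$$

have $L^{16}$ norms at most $C\sqrt p$, $C\sqrt p$, $Cp$, $C|v|$ and $C|v|^2$, respectively.

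Put $\nu=(2/\alpha)^{C_2}U/(Ng^2)$, with $C_2$ a large absolute constant. By taking $C_1$ larger still, we make $K^2\nu/\delta$ as small as we like. In an active iteration, apply Cauchy–Schwarz and use $s\ge g$, $p\le U$ and $|u|\le U$. Conditionally on $\mathcal F_t$:

- The variables $\omega$, $|\mathsf e|$ and $\operatorname{tr}\Xi$ have $L^8$ norm at most $\sqrt\nu$.
- The variables $f$, $\langle\mathsf e,u\rangle$ and $\|\Xi\|_F$ have $L^8$ norm at most $\sqrt{\nu U}$.
- Conditioning also on the first two batches of pairs, $v^\top\Xi v$ has $L^8$ norm at most $|v|^2\sqrt{\nu/U}$ for $v=u-a$.

The scale $s$ is fixed by the first batch of pairs. The error $\mathsf e$ is centered given that batch, and $\Xi$ is centered given the first two. Using $\eta U\le1$, we obtain

$$\mathbb E[\mathsf m_t\mid\mathcal F_t]=0,\qquad\mathbb E[\mathsf m_t^2\mid\mathcal F_t]\le CK^2\nu U,\qquad\mathbb E[\mathsf r_t^2\mid\mathcal F_t]\le CK^2\nu.$$

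In particular $\mathbb E[\mathsf r_t\mid\mathcal F_t]\le1/32$. We now bound the four failure probabilities.

- For (E3), apply Doob's inequality to the centered sums at level $T/32$, and take a union bound over the $2p$ points. The failure probability is at most $2p\cdot CK^2\nu UT/T^2\le CK^2\nu$.
- For (E2), the safeguard acts only if $\omega+\|\Xi\|_F>U$. By fourth moments this has probability at most $C\nu^2/U^2$ per iteration, and $C\nu^2$ in total.
- For (E1), use $|w\log w|\le1+w^2$ and Lemma 1(1) at $\beta_\pm$. Fourth moments bound the failure probability by $C\nu^2/U^2$ per iteration, and $C\nu^2$ in total.
- For (E4), on (E1) the error is $\overline{w(Z-\mu)}/\bar w$, computed from a fresh batch. The numerator is centered, with mean square at most $(2/\alpha)^Cp/N$, and $\bar w$ has mean $1$ and variance at most $\alpha^{-2}/N$. Chebyshev's inequality bounds the failure probability by $C\nu$.

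The total is at most $CK^2\nu\le\delta$. This proves part 1.

**Step 4: Log-concave disturbances.** Let $q=\lambda/(\lambda-1)$, so that $1<q<\min(2,\kappa/(\kappa-1))$. Events (E1)–(E4) involve at most $CTp^2\le CU^4$ scalar sample means. Apply Lemma 1(2) at an order slightly above $q$, and then Hölder's inequality. As long as the temperature batches are accurate, every summand has conditional $L^q$ norm bounded in terms of $\alpha$ and $\lambda$.

The inequality of von Bahr & Esseen (1965) states that

$$\mathbb E|\bar Y-\mathbb EY|^q\le2N^{1-q}\,\mathbb E|Y-\mathbb EY|^q.$$

Take a small constant $c_\alpha>0$. By Markov's inequality, all the sample means are within $c_\alpha g/U^2$ of their expectations, except with probability

$$O_{\alpha,\lambda}\big(U^8N^{1-q}g^{-q}\big)\le\delta.$$

On this event, (E1) and (E4) hold. Moreover $\omega$, $|\mathsf e|$, $\|\Xi\|_F$ and $|\operatorname{tr}\Xi|$ are at most $2c_\alpha/U$, and $|f|\le2c_\alpha$. So the safeguard is idle and $\mathsf m_t+\mathsf r_t\le CKc_\alpha\le1/16$, which gives (E2) and (E3). This proves part 2. $\square$
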